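\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Optimal Error Estimates for Regularized Linear Inversion with Randomized SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a linear inverse problem can be solved by a randomized singular value decomposition (RSVD) that makes $s$ passes over the matrix. For truncated RSVD, we bound the mean square distance to the exact solution for every matrix, every oversampling $p\ge2$ and source conditions of every order $\mu>0$, without assuming a spectral gap or an accurate low-rank approximation. We also treat standard and general Tikhonov regularization. A shifted variant of RSVD is shown to be optimal among all adaptive randomized methods with $s$ passes, up to constant factors in the error and the block size. For singular values bounded by $j^{-\kappa}$, noise level $\delta$ and block size $\ell$, the minimax error is of order $\delta^{\mu/(\mu+1)}+\ell^{-\kappa\min(\mu,s)}$ if $2s\kappa>1$, and of order one otherwise.
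\end{abstract}

\section{Introduction}

We study the accuracy of randomized singular value decomposition (RSVD) as a solver for the ill-conditioned system
\begin{equation}\label{eqn:lin}
 Ax=b,\qquad b=Ax^\dag+e,\qquad \|e\|\le\delta.
\end{equation}
Here $A\in\R^{n\times m}$ has singular values (SVs) $\sigma_1\ge\sigma_2\ge\cdots$, and the exact solution $x^\dag$ and the noise $e$ are fixed before any random numbers are drawn. Smoothness of $x^\dag$ is expressed by the source condition
\begin{equation}\label{eqn:source}
 x^\dag=(A^*A)^{\mu/2}w,\qquad \mu>0.
\end{equation}
The case $\mu=1$ is equivalent to the canonical representation $x^\dag=A^*w$.

Ito and Jin \cite{IJ} combined RSVD with truncated SVD (TSVD) and Tikhonov regularization, and estimated the distance of the results to $x^\dag$ for $\mu=1$. Let $A_k$ and $\tilde A_k$ be the rank-$k$ approximations given by SVD and RSVD. For the truncated RSVD solution $\tilde x_k$, their Theorem 4.1 states that
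\begin{equation}\label{eqn:IJ}
 \|\tilde x_k-x^\dag\|\le \frac{4\delta}{\sigma_k}+\frac{8\sigma_1}{\sigma_k}\|A_k-\tilde A_k\|\|w\|+\sigma_{k+1}\|w\|
 \qquad\text{if }\|A-\tilde A_k\|\le\frac{\sigma_k}2.
\end{equation}
The hypothesis forces $\sigma_{k+1}\le\sigma_k/2$, so it fails for $\sigma_j=j^{-\kappa}$ once $k$ is large. Moreover, the middle term contains the condition number $\sigma_1/\sigma_k$. For Tikhonov regularization, they obtain the rate $O(\delta^{1/2})$ when $\|A-\tilde A_k\|=O(\delta)$.

We show that the accuracy is governed by the number $s$ of passes over $A$, which is $2q+2$ for RSVD with $q$ power steps. Our first result, Theorem \ref{thm:trsvd}, concerns the same approximation $\tilde x_k$. For every $A$, every oversampling $p\ge2$ and $0<\mu\le s$, it gives
\begin{equation}\label{eqn:intro}
 \big(\E\|\tilde x_k-x^\dag\|^2\big)^{\frac12}\le
 c\,\delta\Big(\sigma_k^{-2s}+\frac1p\sum_{j\le k}\sigma_j^{-2s}\Big)^{\frac1{2s}}
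 +c\,2^\mu\Big(\sigma_{k+1}^{2s}+\frac1p\sum_{j>k}\sigma_j^{2s}\Big)^{\frac\mu{2s}}\|w\|
\end{equation}
with an absolute constant $c$. Second, we improve the estimates for Tikhonov regularization, and introduce a shifted RSVD which covers all $\mu>0$ and needs only an upper bound on the tail of the SVs. Third, we prove a matching lower bound for all methods that use $s$ passes, under an arbitrary prescribed decay of the SVs (Theorem \ref{thm:minimax}). It shows that no method can avoid either the saturation at $\mu=s$ or the sum of the $2s$-th powers of the SVs.

Several lines of work are related. Early analyses of RSVD inversion \cite{BM,WXZ,XZ} compare the output with the regularized solution. For the distance to $x^\dag$, the best previous bounds that we know come from the theory of regularized projection methods. Plato and Vainikko \cite{PV} showed that replacing $A$ by $PA$, for an orthogonal projection $P$, adds an error of order $\|A-PA\|^{\min(\mu,2)}$. Together with the matrix error bounds in \cite{HMT}, this already relaxes the tolerance $O(\delta)$ to $O(\delta^{1/2})$ for the projected equation. However, that bound saturates at $\mu=2$ for all $s$, and uniformity in the dimension requires $\sum_j\sigma_j^{2s-2}$ to be bounded. By contrast, \eqref{eqn:intro} gives the optimal order even in cases where $\|A-\tilde A_k\|\approx\|A\|$; see Remark \ref{rmk:slow}. More recent work treats the sharp matrix error of RSVD \cite{EW}, RSVD in uncertainty quantification \cite{AH}, and random projections in kernel learning \cite{WW}.

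The power $s$ is known from bounds on the angles between singular subspaces and the sketched subspace \cite{Saibaba,DMN}, and the second sum in \eqref{eqn:intro} occurs in \cite{DMN}. Expected sketched projections are studied in \cite{CHW,DLLM,DR}. A summability dichotomy for recovery from exact Gaussian measurements was found in \cite{HKNPU}. Here we must in addition control truncation without a gap and the propagation of noise, and the lower bound must allow adaptive measurements. For the latter we use the reduction of adaptive methods to block Krylov spaces due to Chewi et al.\ \cite{Chewi}, in a form that keeps track of passes. See \cite{BN,DEM} for related lower bounds on the total number of matrix-vector products.

Section \ref{sec:prelim} collects facts on Gaussian matrices and RSVD, and Section \ref{sec:reg} defines the approximations. Upper and lower bounds are proved in Sections \ref{sec:error} and \ref{sec:lower}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $^*$ for the transpose, $M^\dag$ for the pseudoinverse of a matrix $M$, and $\mathcal R(M)$, $\mathcal N(M)$ for its range and kernel. For a random scalar, vector or matrix, $\|M\|_{L^\nu}=(\E\|M\|^\nu)^{1/\nu}$. A Gaussian matrix has independent $N(0,1)$ entries. The generic constant $c$ is absolute, except in Section \ref{sec:lower}.

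\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian matrices}

We begin with standard moment estimates.

\begin{lemma}\label{lem:gauss}
Let $H$ be Gaussian, and let $S$ and $R$ be fixed matrices of compatible sizes.
\begin{itemize}
\item[\rm(i)] $\E\|SHR\|_F^2=\|S\|_F^2\|R\|_F^2$ and $\|SHR\|_{L^4}\le c(\|S\|\|R\|_F+\|S\|_F\|R\|)$.
\item[\rm(ii)] If $H\in\R^{d\times(d+p)}$ and $p\ge2$, then $\E(HH^*)^{-1}=(p-1)^{-1}I$. If also $d\le p$, then $\|H^\dag\|_{L^2}\le cp^{-1/2}$, and for $p\ge4$ the same bound holds in $L^4$.
\item[\rm(iii)] If $H$ has $d$ columns, then
\[
 \Xi=\big\|H^*S^*SH-\|S\|_F^2I\big\|\quad\text{and}\quad
 \Delta=\Big(\|S\|_F-\min_{\|a\|=1}\|SHa\|\Big)_+
\]
satisfy $\|\Xi\|_{L^4}\le c(\sqrt d\,\|S^*S\|_F+d\|S\|^2)$ and $\|\Delta\|_{L^2}\le c\sqrt d\,\|S\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) with $L^1$ in place of $L^4$ is \cite[Prop.~10.1]{HMT}. Gaussian concentration gives the $L^4$ bound, since $H\mapsto\|SHR\|$ has Lipschitz constant $\|S\|\|R\|$. The identity in (ii) is the mean of an inverse Wishart matrix. The moment bounds follow by integrating
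\[
 \mathbb P\big(\|H^\dag\|\ge t\,\mathrm e\sqrt{d+p}/(p+1)\big)\le t^{-(p+1)},\qquad t\ge1,
\]
see \cite[Prop.~A.3]{HMT}; for $d=1$ they are inverse moments of $\chi^2_{p+1}$.

For a fixed unit vector $a$, \cite[Lemma 1]{LM} gives $\big|\|SHa\|^2-\|S\|_F^2\big|\le2\|S^*S\|_F\sqrt t+2\|S\|^2t$ with probability at least $1-2\mathrm e^{-t}$. Taking a $\frac14$-net of the sphere with at most $9^d$ points, we get
\[
 \Xi\le4\|S^*S\|_F\sqrt t+4\|S\|^2t
\]
with probability at least $1-2\cdot9^d\mathrm e^{-t}$. Since $\Delta\le\min(\|S\|_F,\Xi/\|S\|_F)$ and $\|S^*S\|_F\le\|S\|\|S\|_F$, on this event $\Delta\le8\|S\|\sqrt t$. Integration in $t$ proves (iii).
\end{proof}

The following weighted version of (ii) allows small oversampling.

\begin{lemma}\label{lem:weighted}
Let $H\in\R^{k\times(k+p)}$ be Gaussian with $p\ge2$, and let $D\in\R^{k\times k}$ be invertible with $\|D\|\le1$ and $\|D\|_F^2\le p$. Then $\E\|H^\dag D\|_F^2\le2$ and $\E\|H^\dag D\|^2\le c/p$.
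\end{lemma}
\begin{proof}
Lemma \ref{lem:gauss}(ii) gives the first bound, and also the second if $k\le p$. For $k>p$, take an independent Gaussian $X\in\R^{k\times p}$ and an orthonormal basis $O\in\R^{k\times p}$ of $\mathcal R(DX)$. Testing with a leading singular vector of $H^\dag D$ shows that
\[
 p\,\E\|H^\dag D\|^2\le\E\|H^\dag DX\|^2\le\E\big[\|H^\dag O\|^2\|DX\|^2\big].
\]
Given $X$, rotation invariance lets us take for $O$ the first $p$ columns of $I$. By the Schur complement formula, $O^*(HH^*)^{-1}O=(H_0H_0^*)^{-1}$, where $H_0$ is the restriction of the first $p$ rows of $H$ to the kernel of the other rows. This is a $p\times2p$ Gaussian matrix, so $\E[\|H^\dag O\|^2\,|\,X]\le c/p$. Finally, $\E\|DX\|^2\le cp$ by Lemma \ref{lem:gauss}(i).
\end{proof}

\subsection{Randomized SVD}

Let $r=\mathrm{rank}(A)$, and let $A=U\Sigma V^*$ be a compact SVD with right singular vectors $v_1,\dots,v_r$. SVs beyond the rank are zero. Fix integers $1\le k\le r$, $p\ge2$ and $s\ge2$, and draw a Gaussian matrix $\Omega$ with $\ell=k+p$ columns. With $s$ multiplications by $A$ or $A^*$ we form
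\[
 Y=\begin{cases}(AA^*)^qA\Omega,&s=2q+2,\\ (AA^*)^q\Omega,&s=2q+1,\end{cases}
 \qquad Z=A^*Y.
\]
Even $s$ gives the algorithm analyzed in \cite{HMT,IJ}. In both cases $Y=U\Sigma^{s-1}G$ and $Z=V\Sigma^sG$ with a Gaussian $G\in\R^{r\times\ell}$, whose rows we denote by $g_j^*$.

Let $P$ be the orthogonal projection onto $\mathcal R(Y)$. Put $\tilde A=PA$ and $\tilde T=\tilde A^*\tilde A$, and let $(\tilde\sigma_i,\tilde u_i,\tilde v_i)$ be a singular system of $\tilde A$. Then $\tilde\sigma_i\le\sigma_i$, and $\tilde\sigma_k>0$ almost surely. We write $P_k$ and $\Pi_k$ for the orthogonal projections onto the spans of $\tilde u_1,\dots,\tilde u_k$ and of $\tilde v_1,\dots,\tilde v_k$. The rank-$k$ RSVD is $\tilde A_k=P_kA=\tilde A\Pi_k$.

The next lemma separates the modes. For sketched projections this diagonal structure is known \cite{CHW,DR}.

\begin{lemma}\label{lem:sign}
Let $M(G)\in\R^{r\times r}$ be square integrable, and suppose that $M(\Theta G)=\Theta M(G)\Theta$ for all diagonal matrices $\Theta$ with entries $\pm1$. Then $\E[M^*M]$ is diagonal.
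\end{lemma}
\begin{proof}
Since $\Theta G$ has the same law as $G$, the matrix $\E[M^*M]$ commutes with every $\Theta$.
\end{proof}

\section{Regularized linear inversion with RSVD}\label{sec:reg}

All approximations in this section lie in $\mathcal R(A^*)$, which is the range condition advocated in \cite{IJ}.

\subsection{Truncated RSVD and Tikhonov regularization}

The approximations proposed in \cite{IJ} are
\begin{equation}\label{eqn:approx}
 \tilde x_k=A^*(\tilde A_k\tilde A_k^*)^\dag b,\qquad
 \tilde x_\alpha=A^*(\tilde A_k\tilde A_k^*+\alpha I)^{-1}b,\qquad
 \hat x_\alpha=A^*\sum_{i=1}^k\frac{(\tilde u_i,b)}{\tilde\sigma_i^2+\alpha}\tilde u_i,
\end{equation}
with $\alpha>0$. The last two are identified in \cite[(3.6)]{IJ}, but in general they differ:
\begin{equation}\label{eqn:two}
 \hat x_\alpha=(\tilde A_k^*\tilde A_k+\alpha I)^{-1}\tilde A_k^*b,\qquad
 \tilde x_\alpha=\hat x_\alpha+\alpha^{-1}A^*(I-P_k)b.
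\end{equation}
Thus $\hat x_\alpha$ is the approximation of Xiang and Zou \cite{XZ}. We analyze both.

\subsection{Shifted RSVD}

We have $\tilde T=Z(Y^*Y)^\dag Z^*$. When the SVs decay slowly, the small ones add a large matrix to $Y^*Y$, and $\tilde T$ underestimates $A^*A$. This matrix is close to a multiple of the identity, so it can be subtracted. The same observation explains negative ridge parameters in overparameterized regression \cite{TB}. For $\rho>0$, let
\[
 W=Y^*Y-\lambda_{\min}(Y^*Y)I+\ell\rho^{2s-2}I,\qquad T_\rho=ZW^{-1}Z^*,
\]
and define
\begin{equation}\label{eqn:shift}
 x_{\alpha,\rho}=f_\alpha(T_\rho)ZW^{-1}Y^*b,\qquad
 f_\alpha(\lambda)=\begin{cases}\lambda^{-1}\mathbf 1_{\{\lambda>\alpha\}},&\text{truncation},\\ (\lambda+\alpha)^{-1},&\text{Tikhonov}.\end{cases}
\end{equation}
An SVD of $ZW^{-1/2}$ yields $x_{\alpha,\rho}$ without further access to $A$. For the Tikhonov filter, $x_{\alpha,\rho}=Z(Z^*Z+\alpha W)^{-1}Y^*b$.

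\section{Error analysis}\label{sec:error}

The estimates are stated in terms of
\[
 \epsilon_\nu=\Big(\sigma_{k+1}^{2\nu}+\frac1p\sum_{j>k}\sigma_j^{2\nu}\Big)^{\frac1{2\nu}},\qquad
 \eta=\Big(\sigma_k^{-2s}+\frac1p\sum_{j\le k}\sigma_j^{-2s}\Big)^{-\frac1{2s}}.
\]
Note that $\sigma_{k+1}\le\epsilon_s\le\epsilon_{s-1}$, because $\epsilon_s^{2s}\le\sigma_{k+1}^2\epsilon_{s-1}^{2s-2}$.

The approximations lie in $\mathcal R(V)$ and depend on $b$ only through $U^*b$. In the proofs we therefore take $A=\Sigma$, so that the $v_j$ are the coordinate vectors of $\R^r$. By Lemma \ref{lem:sign}, every fixed $x$ satisfies
\begin{equation}\label{eqn:modes}
 \E\|Mx\|^2=\sum_j(x,v_j)^2\,\E\|Mv_j\|^2.
\end{equation}
This applies to $M=(I-P)A$ and to all the functions and spectral projections of $\tilde T$ and $T_\rho$ used below.

Split $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$ after index $k$, and split the rows of $G$ accordingly into $G_1$ and $G_2$. Let $N\in\R^{\ell\times p}$ be an orthonormal basis of $\mathcal N(G_1)$, chosen as a function of $G_1$, and let $R=G_1^\dag\Sigma_1^{-s}$ have columns $a_1,\dots,a_k$. Since $N^*R=0$,
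\begin{equation}\label{eqn:indep}
 G_2N\text{ is Gaussian and independent of }(G_1,G_2R).
\end{equation}
For $j\le k$ put $y_j=(0,\Sigma_2^{s-1}G_2a_j)$ and $z_j=(0,\Sigma_2^sG_2a_j)$. Then, using Lemma \ref{lem:gauss} for the moments,
\begin{equation}\label{eqn:yz}
\begin{aligned}
 Ya_j&=\sigma_j^{-1}v_j+y_j,&\qquad \E\|y_j\|^2&=(p-1)^{-1}\sigma_j^{-2s}\|\Sigma_2^{s-1}\|_F^2,\\
 Za_j&=v_j+z_j,&\qquad \E\|z_j\|^2&=(p-1)^{-1}\sigma_j^{-2s}\|\Sigma_2^{s}\|_F^2.
\end{aligned}
\end{equation}
Apply $\tilde A^*$ to the first identity. As $\tilde A^*Y=Z$ and $\tilde Tv_j=\sigma_j\tilde A^*v_j$, we obtain
\begin{equation}\label{eqn:key}
 (I-\sigma_j^{-2}\tilde T)v_j=\tilde A^*y_j-z_j,\qquad j\le k.
\end{equation}

\subsection{Truncated RSVD}

Let $\Pi^-$ and $\Pi^+$ be the spectral projections of $\tilde T$ for $[0,\tilde\sigma_{k+1}^2]$ and $[\tilde\sigma_k^2,\infty)$. However ties among the $\tilde\sigma_i$ are broken, $I-\Pi_k\le\Pi^-$ and $\Pi_k\le\Pi^+$. The first lemma controls the approximation error.

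\begin{lemma}\label{lem:bias}
For all $j\le r$, there holds $\|\Pi^-v_j\|_{L^2}\le c\min(1,2\epsilon_s/\sigma_j)^s$.
\end{lemma}
\begin{proof}
If $k=r$, then $\Pi^-=0$. So we may assume $k<r$ and $\sigma_j>2\epsilon_s$. Then $j\le k$ and $\tilde\sigma_{k+1}\le\sigma_j/2$, and \eqref{eqn:key} gives
\begin{equation}\label{eqn:bias}
 \tfrac34\|\Pi^-v_j\|\le\tilde\sigma_{k+1}\|y_j\|+\|z_j\|.
\end{equation}
By \eqref{eqn:yz}, $\|z_j\|_{L^2}\le\sqrt2(\epsilon_s/\sigma_j)^s$. The vector $y_j$ may be large, but we show that $\tilde\sigma_{k+1}$ is then small.

Put $H=G_2N$. The space $\mathcal R(YN)$ has codimension at most $k$ in $\mathcal R(Y)$, so the Courant--Fischer theorem yields
\[
 \tilde\sigma_{k+1}\le\beta:=\max_{Ha\ne0}\frac{\|\Sigma_2^sHa\|}{\|\Sigma_2^{s-1}Ha\|}\le\sigma_{k+1}.
\]
Let $a$ be a unit maximizer, and let $\Delta$ be as in Lemma \ref{lem:gauss}(iii) with $S=\Sigma_2^{s-1}$. Then
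\[
 \beta\|\Sigma_2^{s-1}\|_F\le\beta\big(\|\Sigma_2^{s-1}Ha\|+\Delta\big)\le\|\Sigma_2^sH\|+\sigma_{k+1}\Delta.
\]
By Lemma \ref{lem:gauss}, the right-hand side has $L^2$ norm at most $c(\sqrt p\,\sigma_{k+1}^s+\|\Sigma_2^s\|_F)\le c\sqrt p\,\epsilon_s^s$. By \eqref{eqn:indep}, $\beta$ is independent of $y_j$. Hence
\[
 \E\big[\tilde\sigma_{k+1}^2\|y_j\|^2\big]\le\E[\beta^2]\,\frac{\|\Sigma_2^{s-1}\|_F^2}{(p-1)\sigma_j^{2s}}\le c(\epsilon_s/\sigma_j)^{2s},
\]
and the claim follows from \eqref{eqn:bias}.
\end{proof}

The second lemma controls the propagation of noise, even when $\tilde\sigma_k\ll\sigma_k$.

\begin{lemma}\label{lem:noise}
For all $j\le r$, there holds $\|\Pi^+v_j\|_{L^2}\le c\,\sigma_j/\eta$.
\end{lemma}
\begin{proof}
Rescale $A$ so that $\eta=1$. Then $\sigma_k>1$, and Lemma \ref{lem:weighted} with $D=\Sigma_1^{-s}$ gives $\E\|R\|_F^2\le2$ and $\E\|R\|^2\le c/p$. We may assume $\sigma_j<1$. Let $\Sigma_3$ and $G_3$ be the parts of $\Sigma_2$ and $G_2$ belonging to the indices $i$ with $\sigma_i<1$, and set
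\[
 S=\Sigma_3^{s-1},\qquad\gamma=\|S\|_F^2,\qquad \zeta=1+\|SG_3R\|,\qquad H=G_3N.
\]
By \eqref{eqn:indep}, $H$ is independent of $\zeta$. Lemma \ref{lem:gauss}(i), applied conditionally on $G_1$, gives
\begin{equation}\label{eqn:zeta}
 \E\zeta^2\le c(1+\gamma/p).
\end{equation}

Consider $y=YRa$ with $a\in\R^k$. The first $k$ entries of $Ay$ form the vector $a$, so $\|a\|\le\|Ay\|$. The entries of $y$ with $\sigma_i\ge1$ form a vector of norm at most $\|Ay\|$, and the others form $SG_3Ra$. Thus $\|y\|\le\zeta\|Ay\|$ on a $k$-dimensional subspace of $\mathcal R(Y)$, and so $\tilde\sigma_k\ge1/\zeta$.

Consequently, each unit vector $z\in\mathcal R(\Pi^+)$ has the form $z=Ay$ with $y\in\mathcal R(Y)$ and $\|y\|\le\zeta$. Taking the supremum of $|(z,v_j)|$ over such $z$ gives
\begin{equation}\label{eqn:crude}
 \|\Pi^+v_j\|\le\sigma_j\zeta.
\end{equation}
By \eqref{eqn:zeta}, this settles the case $\gamma\le p$.

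Let now $\gamma>p$, and write $y=Y(Ra+Na')$. Then $\|a\|\le\|z\|=1$ and $\|SHa'\|\le\|y\|+\|SG_3R\|\le2\zeta$. On the event $\mathcal A=\{\min_{\|u\|=1}\|SHu\|\ge\sqrt\gamma/2\}$ we have $\|a'\|\le4\zeta/\sqrt\gamma$. Since $(z,v_j)=\sigma_j^sg_j^*(Ra+Na')$ and $\sigma_j<1$, it follows that
\[
 \|\Pi^+v_j\|\le\sigma_j\big(\|R^*g_j\|+4\gamma^{-1/2}\zeta\|N^*g_j\|\big)\qquad\text{on }\mathcal A.
\]
Off $\mathcal A$ we use \eqref{eqn:crude}. Lemma \ref{lem:gauss}(iii) and Markov's inequality give $\mathbb P(\mathcal A^c)\le cp/\gamma$. Both $\mathcal A$ and $N^*g_j$ are determined by $H$, and hence are independent of $\zeta$. Therefore
\[
 \sigma_j^{-2}\,\E\|\Pi^+v_j\|^2\le2\,\E\|R\|_F^2+\big(32p/\gamma+\mathbb P(\mathcal A^c)\big)\E\zeta^2\le c,
\]
again by \eqref{eqn:zeta}.
\end{proof}

These two lemmas give the main estimate for $\tilde x_k$.

\begin{theorem}\label{thm:trsvd}
Let $1\le k\le r$, $p\ge2$ and $s\ge2$. For every $x^\dag\in\mathcal R(A^*)$,
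\[
 \E\|\tilde x_k-x^\dag\|^2\le c\,\frac{\delta^2}{\eta^2}+c\sum_{j=1}^r\min\Big(1,\frac{2\epsilon_s}{\sigma_j}\Big)^{2s}(x^\dag,v_j)^2.
\]
In particular, under \eqref{eqn:source} and with $\nu=\min(\mu,s)$,
\[
 \|\tilde x_k-x^\dag\|_{L^2}\le c\big(\eta^{-1}\delta+\sigma_1^{\mu-\nu}(2\epsilon_s)^\nu\|w\|\big).
\]
\end{theorem}
\begin{proof}
From $A^*\tilde u_i=\tilde\sigma_i\tilde v_i$ we get $\tilde x_k=\sum_{i\le k}\tilde\sigma_i^{-1}(\tilde u_i,b)\tilde v_i=\Pi_kA^{-1}b$. Hence
\begin{equation}\label{eqn:pyth}
 \|\tilde x_k-x^\dag\|^2=\|\Pi_kA^{-1}e\|^2+\|(I-\Pi_k)x^\dag\|^2\le\|\Pi^+A^{-1}e\|^2+\|\Pi^-x^\dag\|^2.
\end{equation}
The first estimate follows from \eqref{eqn:modes} and Lemmas \ref{lem:bias} and \ref{lem:noise}. For the second, use $\min(1,2\epsilon_s/\sigma_j)^s\sigma_j^\mu\le\sigma_1^{\mu-\nu}(2\epsilon_s)^\nu$.
\end{proof}

\begin{remark}
Suppose that $\sigma_j\asymp\theta^j$ with $0<\theta<1$, or that $\sigma_j\asymp j^{-\kappa}$ with $2s\kappa>1$ and $p\ge k$. Then $\eta\asymp\sigma_k$ and $\epsilon_s\asymp\sigma_{k+1}$, uniformly in $k$ and the dimensions. For $\mu\le s$ we thus recover the bound $\delta/\sigma_k+\sigma_{k+1}^\mu\|w\|$ of exact TSVD up to a constant, and $\sigma_k\asymp\delta^{1/(\mu+1)}$ gives the rate $\delta^{\mu/(\mu+1)}$. For $\mu=1$, \eqref{eqn:pyth} and $(I-\Pi_k)\tilde A_k^*=0$ also give the elementary pathwise bound $\delta/\tilde\sigma_k+\|A-\tilde A_k\|\|w\|$, which implies \eqref{eqn:IJ}.
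\end{remark}

\begin{remark}\label{rmk:slow}
Let $\sigma_j=j^{-\kappa}$ with $\frac1{2s}<\kappa\le\frac1{2s-2}$, fix $\ell$, and let $r\to\infty$. By Lemma \ref{lem:gauss}, $\|Z\|$ stays bounded and $\lambda_{\min}(Y^*Y)\to\infty$ in probability. Thus $\|\tilde A\|\to0$, and estimates in terms of $\|A-\tilde A_k\|$ give no convergence, although $\tilde x_k$ remains order optimal. Here it is essential that $e$ does not depend on $\Omega$, since $e=\delta\tilde u_k$ produces an error of at least $\delta/\tilde\sigma_k$.
\end{remark}

\subsection{Tikhonov regularization}

The identity \eqref{eqn:key} also applies to the other two approximations in \eqref{eqn:approx}.

\begin{theorem}\label{thm:tikh}
Let \eqref{eqn:source} hold with $0<\mu\le2$, and write $\epsilon=\epsilon_{s-1}$. Then
\[
 \|\hat x_\alpha-x^\dag\|_{L^2}\le\frac{\delta}{2\sqrt\alpha}+c(\alpha^{\mu/2}+\epsilon^\mu)\|w\|.
\]
If in addition $p\ge k$, then with $\nu=\min(\mu,s-2)$,
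\[
 \E\|\tilde x_\alpha-\hat x_\alpha\|\le c\,\alpha^{-1}\epsilon\big(\delta+\sigma_1^{\mu-\nu}\epsilon^{\nu+1}\|w\|\big).
\]
\end{theorem}
\begin{proof}
Let $F=\alpha(\tilde T+\alpha I)^{-1}$. Since $\tilde A_k^*A=\tilde A_k^*\tilde A_k$, \eqref{eqn:two} gives
\[
 \|\hat x_\alpha-x^\dag\|\le\frac\delta{2\sqrt\alpha}+\|(I-\Pi_k)x^\dag+\Pi_kFx^\dag\|\le\frac\delta{2\sqrt\alpha}+\|\Pi^-x^\dag\|+\|Fx^\dag\|.
\]
Put $t=\max(\sqrt\alpha,\epsilon)$. If $\sigma_j>t$, then $j\le k$, and \eqref{eqn:key} implies $\|Fv_j\|\le\alpha\sigma_j^{-2}+\sqrt\alpha\|y_j\|+\|z_j\|$. With \eqref{eqn:yz} and $\|F\|\le1$, this shows $\|Fv_j\|_{L^2}\le c\min(1,t/\sigma_j)^2$ for all $j$. By Lemma \ref{lem:bias}, $\Pi^-$ obeys the same bound. Now \eqref{eqn:modes} yields the first estimate.

For the second, \eqref{eqn:two} and $(I-P_k)A=(I-P)A+\tilde A(I-\Pi_k)$ give
\begin{equation}\label{eqn:diff}
 \|\tilde x_\alpha-\hat x_\alpha\|\le\alpha^{-1}\big(\|(I-P)A\|+\sigma_{k+1}\big)\big(\delta+\|(I-P)Ax^\dag\|+\sigma_{k+1}\|\Pi^-x^\dag\|\big).
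\end{equation}
By \eqref{eqn:yz}, $(I-P)Av_j=-\sigma_j^2(I-P)y_j$ for $j\le k$. Hence $\|(I-P)Av_j\|_{L^2}\le c\sigma_j\min(1,\epsilon/\sigma_j)^{s-1}$ for all $j$. By \eqref{eqn:modes} and Lemma \ref{lem:bias}, the last factor in \eqref{eqn:diff} has $L^2$ norm at most $\delta+c\sigma_1^{\mu-\nu}\epsilon^{\nu+1}\|w\|$. The other factor is treated as in \cite{HMT}. Jensen's inequality and $(I-P)YG_1^\dag=0$ give
\[
 \|(I-P)A\|^{s-1}\le\|(I-P)\Sigma^{s-1}\|\le\sigma_{k+1}^{s-1}+\|\Sigma_2^{s-1}G_2G_1^\dag\|.
\]
For $p\ge k$, Lemma \ref{lem:gauss} bounds the right-hand side by $c\epsilon^{s-1}$ in $L^2$, so that $\|(I-P)A\|_{L^2}\le c\epsilon$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{remark}
Let $\mu=1$, $p\ge k$ and $\alpha\asymp\delta$. Then $\tilde x_\alpha$ has mean error $O(\delta^{1/2})$ if $\epsilon=O(\delta^{3/4})$ for $s=2$, and if $\epsilon=O(\delta^{1/2})$ for $s\ge3$. This compares with the tolerance $O(\delta)$ from \cite[Theorem 4.3]{IJ}. The term $\delta/(2\sqrt\alpha)$ is absent from that theorem but cannot be omitted, as the case $\tilde A_k=A$, $w=0$ shows.
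\end{remark}

\subsection{Shifted RSVD}

In the situation of Remark \ref{rmk:slow}, $\hat x_\alpha$ tends to zero for fixed $\alpha$ and bounded $b$. The shift removes this defect, because it makes $v_j$ an approximate eigenvector with the correct eigenvalue.

\begin{lemma}\label{lem:shift}
Let $p\ge\max(k,4)$ and $\rho\ge\epsilon_s$. Then
\[
 \E(T_\rho v_j,v_j)\le c\sigma_j^2\quad(j\le r),\qquad
 \|(I-\sigma_j^{-2}T_\rho)v_j\|_{L^2}\le c(\rho/\sigma_j)^s\quad(j\le k).
\]
\end{lemma}
\begin{proof}
Rescale so that $\rho=1$. Then $\|\Sigma_2\|\le1$ and $\|\Sigma_2^{2s-2}\|_F^2\le\|\Sigma_2^s\|_F^2\le p$, and also $\ell\le2p$. Write $Y^*Y=W_1+W_2$ with $W_i=G_i^*\Sigma_i^{2s-2}G_i$, and put
\[
 \gamma=\|\Sigma_2^{s-1}\|_F^2,\qquad\chi=1+2\ell^{-1}\|W_2-\gamma I\|.
\]
The variable $\chi$ depends only on $G_2$, and $\|\chi\|_{L^4}\le c$ by Lemma \ref{lem:gauss}(iii). Since $\lambda_{\min}(W_1)=0$, Weyl's inequality gives $|\lambda_{\min}(Y^*Y)-\gamma|\le\|W_2-\gamma I\|$. Thus
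\[
 \|W-W_1\|\le\ell\chi,\qquad W\ge\ell I,\qquad W_1\le2\chi W.
\]
Now $(T_\rho v_j,v_j)=\sigma_j^{2s}g_j^*W^{-1}g_j$. For $j\le k$ this is at most $2\chi\sigma_j^2$, because $\sigma_j^{2s-2}g_jg_j^*\le W_1$. For $j>k$ it is at most $\sigma_j^2\|g_j\|^2/\ell$. This proves the first bound.

Let $j\le k$ and $d_j=W^{-1}(W-W_1)a_j$. From $W_1a_j=\sigma_j^{s-2}g_j=\sigma_j^{-2}Z^*v_j$ we get $\sigma_j^{-2}T_\rho v_j=Z(a_j-d_j)$, that is,
\[
 (I-\sigma_j^{-2}T_\rho)v_j=Zd_j-z_j.
\]
We have $\|d_j\|\le\chi\|a_j\|$ and $\|a_j\|\le\sigma_j^{-s}\|G_1^\dag\|$. Moreover,
\[
 \Sigma_1^{2s-2}G_1d_j=(G_1^\dag)^*W_1d_j=(G_1^\dag)^*(W-W_1)(a_j-d_j).
\]
Since $\sigma^s\le\max(1,\sigma^{2s-2})$ for $\sigma>0$, it follows that
\begin{align*}
 \|Zd_j\|&\le\|G_1d_j\|+\|\Sigma_1^{2s-2}G_1d_j\|+\|\Sigma_2^sG_2d_j\|\\
 &\le\big(\chi\|G_1\|+2\ell\chi^2\|G_1^\dag\|+\chi\|\Sigma_2^sG_2\|\big)\|G_1^\dag\|\sigma_j^{-s}.
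\end{align*}
By Lemma \ref{lem:gauss}, $G_1$ and $\Sigma_2^sG_2$ have $L^4$ norms at most $c\sqrt\ell$, and $\|G_1^\dag\|_{L^4}\le c/\sqrt\ell$. The independence of $G_1$ and $G_2$ and the Cauchy--Schwarz inequality give $\|Zd_j\|_{L^2}\le c\sigma_j^{-s}$. By \eqref{eqn:yz}, $z_j$ satisfies the same bound.
\end{proof}

\begin{theorem}\label{thm:shift}
Let $p\ge\max(k,4)$ and $\rho\ge\epsilon_s$. Assume \eqref{eqn:source}, with any $\mu>0$ for the truncation filter and with $\mu\le2$ for the Tikhonov filter. Then, with $\nu=\min(\mu,s)$,
\[
 \|x_{\alpha,\rho}-x^\dag\|_{L^2}\le c\Big(\frac\delta{\sqrt\alpha}+(4\alpha)^{\mu/2}\|w\|+\sigma_1^{\mu-\nu}\rho^\nu\|w\|\Big).
\]
\end{theorem}
\begin{proof}
Let $F=I-T_\rho f_\alpha(T_\rho)$. Since $Y^*b=Z^*A^{-1}b$,
\[
 x_{\alpha,\rho}-x^\dag=(I-F)A^{-1}e-Fx^\dag.
\]
For both filters, $(I-F)^2\le T_\rho/\alpha$. Hence \eqref{eqn:modes} and Lemma \ref{lem:shift} bound the first term by $c\delta/\sqrt\alpha$ in $L^2$.

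If $\sigma_j\le\max(2\sqrt\alpha,\rho)$, then $\sigma_j^\mu\|Fv_j\|\le(4\alpha)^{\mu/2}+\sigma_1^{\mu-\nu}\rho^\nu$. Otherwise $j\le k$. With $\phi_j=\|(I-\sigma_j^{-2}T_\rho)v_j\|$, we then have $\|Fv_j\|\le\frac43\phi_j$ for truncation and $\|Fv_j\|\le\alpha\sigma_j^{-2}+\phi_j$ for the Tikhonov filter. By Lemma \ref{lem:shift}, in every case
\[
 \sigma_j^\mu\|Fv_j\|_{L^2}\le c\big((4\alpha)^{\mu/2}+\sigma_1^{\mu-\nu}\rho^\nu\big).
\]
A second use of \eqref{eqn:modes} gives the assertion.
\end{proof}

\subsection{General Tikhonov regularization}

Consider a penalty $\|Lx\|^2$ with $\mathcal N(L)=\{0\}$, and put $B=AL^\dag$. Let $\xi$ be one of the approximations in Section \ref{sec:reg}, computed with $B$ in place of $A$, and set $x=L^\dag\xi$.

\begin{corollary}
If $Lx^\dag=(B^*B)^{\mu/2}w$, then Theorems \ref{thm:trsvd}--\ref{thm:shift} hold for these approximations in the norm $\|L\,\cdot\|$, with the SVs of $B$ in place of those of $A$.
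\end{corollary}
\begin{proof}
Since $L^\dag L=I$, we have $b=B(Lx^\dag)+e$. Since $\xi\in\mathcal R(B^*)\subset\mathcal R(L)$, we have $Lx=\xi$. So the theorems apply to $B$ with exact solution $Lx^\dag$.
\end{proof}

For $\mu=1$, this covers the approximation and the source condition of \cite[Theorem 4.4]{IJ}.

\section{Optimality}\label{sec:lower}

We now compare RSVD with all methods that have similar access to $A$. An \emph{$(s,\ell)$-method} receives $b$ and the dimensions, makes $s$ passes, and returns an arbitrary vector $\hat x$. In each pass it chooses $\ell$ vectors $z$ and $\ell$ vectors $z'$, and then learns the products $Az$ and $A^*z'$. Its choices are measurable functions of $b$, the results of earlier passes and an independent random seed.

Fix a sequence $1=\tau_1\ge\tau_2\ge\cdots>0$. Let $\mathcal P$ be the class of problems \eqref{eqn:lin}, of any dimensions, with $\sigma_j\le\tau_j$ for all $j$ and with \eqref{eqn:source} for some $\|w\|\le1$. Define
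\[
 \mathcal E(s,\ell)=\inf_{(s,\ell)\text{-methods}}\ \sup_{\mathcal P}\|\hat x-x^\dag\|_{L^2},\qquad
 \rho_h=\min\Big\{1,\Big(\frac1h\sum_{j>h}\tau_j^{2s}\Big)^{\frac1{2s}}\Big\}.
\]
The methods may depend on $(\tau_j)$, $\mu$ and $\delta$. In this section $c$ depends only on $s$ and $\mu$, and $d=2s\ell+1$.

For a diagonal $\Sigma\in\R^{n\times n}$, a vector $\xi\in\R^n$ and a Gaussian $G\in\R^{n\times d}$, put
\[
 \mathcal K_i=\mathrm{span}\{\Sigma\xi,\dots,\Sigma^{i+1}\xi\}+\mathcal R([G\ \ \Sigma G\ \cdots\ \Sigma^iG]).
\]
The next lemma is a variant of the reduction in \cite{Chewi}, in which the depth equals the number of passes.

\begin{lemma}\label{lem:krylov}
Let $U$ and $V$ be independent Haar distributed orthogonal matrices, and let $A=U\Sigma V^*$, $x^\dag=V\xi$ and $e=0$. Every $(s,\ell)$-method satisfies
$\E\|\hat x-x^\dag\|^2\ge\E\,\mathrm{dist}(\xi,\mathcal K_s)^2$.
\end{lemma}
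\begin{proof}
Condition on the seed. We reveal $U$ and $V$ step by step, maintaining a $\sigma$-field $\mathcal F$ and subspaces $\mathcal X_U$, $\mathcal X_V$, all initially trivial, with the following property. The subspaces and the restrictions $U|_{\mathcal X_U}$, $V|_{\mathcal X_V}$ are $\mathcal F$-measurable, and given $\mathcal F$, the matrices $U$ and $V$ are independent and uniform among the orthogonal extensions of these restrictions.

Let $z$ be $\mathcal F$-measurable. A \emph{forward step} for $V$ at $z$ reveals $Vz$ and adds $z$ to $\mathcal X_V$. A \emph{backward step} reveals $V^*z$ and adds $V^*z$ to $\mathcal X_V$. Steps for $U$ are defined in the same way. All steps preserve the property, since a uniform isometry conditioned on the image or preimage of one vector is uniform between the remaining orthogonal complements.

With each backward step, say for $V$, we associate a vector $g$. Let $Q$ be the orthogonal projection onto $\mathcal X_V^\perp$ before the step. The number $\|QV^*z\|$ is $\mathcal F$-measurable. Draw a new independent Gaussian vector $g'$, which is revealed with the step. Put $g=g'$ if $QV^*z=0$, and otherwise
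\[
 g=(I-Q)g'+\|Qg'\|\,\frac{QV^*z}{\|QV^*z\|}.
\]
Given the past, the last quotient is uniform on the unit sphere of $\mathcal X_V^\perp$. Hence $g$ is Gaussian and independent of the past, and almost surely $V^*z\in\mathcal X_V+\mathrm{span}\{g\}$.

Now run the method. A forward step for $U$ at $\Sigma\xi$ reveals $b$. In each pass, first make backward steps for $V$ at all the vectors $z$ and for $U$ at all the vectors $z'$. Then make forward steps for $U$ at the vectors $\Sigma V^*z$ and for $V$ at the vectors $\Sigma U^*z'$, which reveal the requested products. At the end, make a backward step for $V$ at $\hat x$. The vectors $g$ from the $d$ backward steps form a Gaussian matrix $G$. Since $\mathcal R(G)\subset\mathcal K_0$ and $\Sigma\mathcal K_{i-1}\subset\mathcal K_i$, induction shows that $\mathcal X_U,\mathcal X_V\subset\mathcal K_i$ after pass $i$. Thus $V^*\hat x\in\mathcal K_s$, and the claim follows from $\|\hat x-x^\dag\|=\|V^*\hat x-\xi\|$.
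\end{proof}

Next we construct $\Sigma$ and $\xi$ for which this distance is large. Let $\theta_i=1-i/(2s+2)$ for $0\le i\le s+1$, so that $\theta_i\in[\frac12,1]$.

\begin{lemma}\label{lem:dist}
Let $0<t_1,\dots,t_J\le t\le\lambda$ satisfy
\begin{equation}\label{eqn:mass}
 \sum_{j=1}^J(t_j/t)^{2s}\ge4(s+1)(s+2)d.
\end{equation}
Let the diagonal of $\Sigma$ consist of a head $(\lambda\theta_i)_{0\le i\le s+1}$, followed by a tail made of the groups $(t_j\theta_i)_{0\le i\le s}$, $j=1,\dots,J$. Let $\xi$ equal one on the head and zero on the tail. Then $\mathrm{dist}(\xi,\mathcal K_s)\ge c^{-1}(t/\lambda)^s$ with probability at least $\frac12$.
\end{lemma}
\begin{proof}
In this proof $\sigma_i$ denotes the $i$th diagonal entry of $\Sigma$, and $g_i^*$ the $i$th row of $G$. The vectors in $\mathcal R([G\ \cdots\ \Sigma^sG])$ have entries $(g_i,f(\sigma_i))$, where $f$ ranges over the $\R^d$-valued polynomials of degree at most $s$. With the convention $0/0=0$, put
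\[
 |f|^2=\sum_{i\in\mathrm{tail}}(g_i,f(\sigma_i))^2,\qquad
 \Lambda(g,\sigma)=\sup_f\frac{(g,f(\sigma))^2}{|f|^2}\in[0,\infty].
\]
For a tail index $i$, define $\Lambda_i\ge\Lambda$ by omitting the $i$th term from $|f|^2$. Let $\psi(u)=u/(1+u)$ and $\psi(\infty)=1$. Then
\[
 \psi(\Lambda_i(g_i,\sigma_i))=\sup_f\frac{(g_i,f(\sigma_i))^2}{|f|^2}.
\]
This is the $i$th diagonal entry of the orthogonal projection onto the space of tails of the above vectors, which has dimension at most $(s+1)d$. If $g^*$ is a head row of $G$, then $\Lambda_i(g,\sigma_i)$ and $\Lambda_i(g_i,\sigma_i)$ have the same law. Therefore
\begin{equation}\label{eqn:lev}
 \E\sum_{i\in\mathrm{tail}}\psi(\Lambda(g,\sigma_i))\le(s+1)d.
\end{equation}

Let $\sigma\le\lambda$ be the diagonal entry belonging to this head row. Lagrange interpolation at the $s+1$ nodes of group $j$ gives, with $c_0=(s+1)(2s+2)^s$,
\[
 \Lambda(g,\sigma)\le c_0^2(\lambda/t_j)^{2s}\max_{0\le i\le s}\Lambda(g,t_j\theta_i).
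\]
Put $K=c_0(\lambda/t)^s$. If $\Lambda(g,\sigma)>K^2$, then the maximum exceeds $(t_j/t)^{2s}$ for every $j$. By \eqref{eqn:mass}, the sum in \eqref{eqn:lev} is then at least $2(s+1)(s+2)d$. By Markov's inequality, this has probability at most $1/(2s+4)$. There are $s+2$ head rows, so with probability at least $\frac12$,
\begin{equation}\label{eqn:head}
 |(g_i,f(\sigma_i))|\le K|f|\qquad\text{for all $f$ and all head indices $i$}.
\end{equation}

Assume \eqref{eqn:head}, and let $y\in\mathcal K_s$. Then $y$ is the sum of a vector with entries $(g_i,f(\sigma_i))$ and a vector supported on the head with entries $\pi(\theta_i)$. Here $\pi$ is a polynomial of degree at most $s+1$ with $\pi(0)=0$. The tail of $\xi-y$ shows that $|f|\le\|\xi-y\|$. Hence $|1-\pi(\theta_i)|\le(1+K)\|\xi-y\|$ for $0\le i\le s+1$. Interpolating $1-\pi$ at these $s+2$ nodes and evaluating at zero gives $1\le c(1+K)\|\xi-y\|$, as required.
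\end{proof}

We can now bound the minimax error from both sides.

\begin{theorem}\label{thm:minimax}
Let $s\ge2$, $\ell\ge8$, $\mu>0$, $0<\delta\le1$ and $\nu=\min(\mu,s)$. Then
\[
 c^{-1}\Big(\delta^{\frac\mu{\mu+1}}+\tau_{s+2}^\mu\,\rho_{8(s+2)^4\ell}^{\,\nu}\Big)\le\mathcal E(s,\ell)\le c\Big(\delta^{\frac\mu{\mu+1}}+\rho_{\lfloor\ell/4\rfloor}^{\,\nu}\Big).
\]
If $\rho_{\lfloor\ell/4\rfloor}<1$, the upper bound holds for \eqref{eqn:shift} with the truncation filter, $\alpha=\delta^{2/(\mu+1)}$ and $\rho=\rho_{\lfloor\ell/4\rfloor}$. For $\mu\le2$ it also holds with the Tikhonov filter.
\end{theorem}
\begin{proof}
For the upper bound, let $h=\lfloor\ell/4\rfloor$. If $\rho_h=1$, take $\hat x=0$. Otherwise, leaving aside the trivial case $A=0$, let $k=\min(r,2h)$ and $p=\ell-k\ge\max(k,4)$. The approximation \eqref{eqn:shift} depends on $k$ and $p$ only through $\ell$. Either $\epsilon_s=0$, or $k=2h$ and
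\[
 \epsilon_s^{2s}\le\frac1h\sum_{h<j\le2h}\tau_j^{2s}+\frac1{2h}\sum_{j>2h}\tau_j^{2s}\le\rho_h^{2s}.
\]
So Theorem \ref{thm:shift} gives the upper bound.

For the lower bound, it suffices to treat the two terms separately. The two scalar problems with $A=\delta^{1/(\mu+1)}$, $w=\pm1$ and $e=\mp\delta$ both have $b=0$. Hence $\mathcal E(s,\ell)\ge\delta^{\mu/(\mu+1)}$.

Next let $m_0=s+2$, $h=8m_0^4\ell$, $t=\tau_{m_0}\rho_h$ and $t_j=\min(t,\tau_{m_0(j+1)})$. We have $\sum_i\min(1,\tau_i/t)^{2s}\ge h$. Indeed, if $\tau_h\ge t$, the first $h$ terms equal one. Otherwise the terms with $i>h$ sum to at least $h(\rho_h/t)^{2s}\ge h$. By monotonicity of $(\tau_i)$ and $d\le2m_0\ell$,
\[
 \sum_{j\ge1}(t_j/t)^{2s}\ge\frac{h-2m_0}{m_0}=8m_0^3\ell-2>4(s+1)(s+2)d.
\]
Thus \eqref{eqn:mass} holds for some finite $J$. For $\lambda\in[t,\tau_{m_0}]$, take $\Sigma$ and $\xi$ from Lemma \ref{lem:dist}. Group $j$ occupies positions at most $m_0(j+1)$, so the $i$th diagonal entry of $\Sigma$ is at most $\tau_i$. This remains true after sorting. Multiply $\xi$ by $m_0^{-1/2}(\lambda/2)^\mu$, which leaves $\mathcal K_s$ unchanged and gives $\|\Sigma^{-\mu}\xi\|\le1$. All the problems in Lemma \ref{lem:krylov} then belong to $\mathcal P$, and the two lemmas imply
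\[
 \mathcal E(s,\ell)\ge c^{-1}\lambda^\mu(t/\lambda)^s.
\]
Choose $\lambda=t$ if $\mu\le s$, and $\lambda=\tau_{m_0}$ if $\mu>s$. In both cases $\lambda^\mu(t/\lambda)^s=\tau_{m_0}^\mu\rho_h^\nu$.
\end{proof}

For $\tau_j=j^{-\kappa}$, we have $\rho_h\asymp h^{-\kappa}$ if $2s\kappa>1$, and $\rho_h=1$ otherwise. This gives the exact order for mildly ill-posed problems.

\begin{corollary}\label{cor:poly}
In Theorem \ref{thm:minimax}, let $\tau_j=j^{-\kappa}$ with $\kappa>0$. With constants depending only on $s$, $\mu$ and $\kappa$,
\[
 \mathcal E(s,\ell)\asymp\begin{cases}\delta^{\frac\mu{\mu+1}}+\ell^{-\kappa\min(\mu,s)},&2s\kappa>1,\\ 1,&2s\kappa\le1.\end{cases}
\]
\end{corollary}

\begin{remark}
The lower bound remains valid if the method is told the SVs, since each family of problems in its proof has a fixed spectrum. With this information, the unshifted $\tilde x_k$ also attains the upper bound for $\mu\le s$. To see this, let $h=\lfloor\ell/4\rfloor$, $\rho_h<1$, $t=\delta^{1/(\mu+1)}$ and $k=\min(2h,\#\{j:\sigma_j\ge t\})$. If $k=0$, return zero. Otherwise $p=\ell-k\ge2h$ gives $\eta\ge t/2$ and $\epsilon_s^{2s}\le2\max(t,\rho_h)^{2s}$, and Theorem \ref{thm:trsvd} applies.
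\end{remark}

\section{Conclusion}

We have estimated the error of RSVD inversion one singular mode at a time. This removes the gap condition and the condition number from \eqref{eqn:IJ}, and extends the estimate to all H\"older source conditions. Each additional pass over $A$ raises by one the order of smoothness that can be exploited, and no method does better. For the canonical source condition and SVs bounded by $j^{-\kappa}$, two passes reach the rate $\delta^{1/2}$ uniformly in the dimension exactly when $\kappa>\frac14$, and the required block size is then of order $\delta^{-1/(2\kappa)}$. The upper bounds hold in expectation, in exact arithmetic and for a priori parameter choices. A posteriori rules and the sharp dependence of the lower bound on $s$ are not addressed here.

\end{document}
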